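# Beyond the Source Gauge: Identifying Circulation from a Single Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fokker–Planck equation imposes one scalar constraint on the drift at each observation time. Recovering a drift in dimension $m$ therefore appears to require about $m$ snapshots. We ask whether the gauge left by fewer constraints can be used to alter the dynamics in a bounded region without altering a snapshot. Typically it cannot. Among smooth drifts that equal a given stable linear field outside a compact set, one snapshot determines all $m$ components of the drift, circulation included, whenever the true marginals form a boundedly complete family. The competing system may have any initial law and any elapsed time, and the snapshot is needed only on an open set outside the unknown region. Completeness holds for almost every Gaussian initial law of a nonresonant linear system. It also holds for generic nonlinear drifts with a gradient far field, started from a sufficiently narrow Gaussian with almost any mean. Moreover, a comeager set of initial densities makes the map from drift to snapshot injective on the entire class, at every positive time. Absence of linear symmetries does not suffice: a $1:1:2$ resonance hides a rigid-body field from a whole Gaussian path. The results concern exact laws, and no estimation rate is claimed.

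## 1 Introduction

Destructive measurements reveal the distribution of a population but none of its trajectories. Suppose the state obeys

$$dZ_t=F(Z_t)\,dt+\sqrt2\,dW_t,\qquad Z_t\in\mathbb R^m,\quad m\ge2,\tag{1}$$

where the known diffusion scale has been normalized to one. The marginal $\rho_t$ and its time derivative determine $\mathcal A_{\rho_t}F$, where $\mathcal A_\rho F:=\rho^{-1}\nabla\cdot(\rho F)$. Nguyen & Malysheva (2026) call these equations *source constraints*. At $K$ times they determine $F$ modulo the gauge $\ker\mathcal A_K:=\bigcap_k\ker\mathcal A_{\rho_{t_k}}$. For generic Gaussian shapes, those authors show that this gauge contains no nonzero polynomial field exactly when $K\ge m$. They also show that snapshots without time derivatives can alias a rotation that the source constraints detect.

Their polynomial gauge fields and their aliased rotation all change the drift arbitrarily far from the population. We ask what happens when the change is confined to a bounded region: **can a localized gauge field hide from a snapshot?**

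Counting suggests that it can. There are $m$ unknown functions and one observed function, and the source gauge contains fields supported in any small ball. The count omits the requirement that the snapshot was produced by an earlier evolution under the same drift. We show that this requirement typically excludes every localized change.

1. **Identification from one snapshot** (§2). Fewer than $m$ source constraints always leave a localized gauge (Prop. 1). In contrast, one snapshot excludes every localized change of drift, of any size, if the true path is complete (Thm. 4). Identifiability among linear drifts cannot replace this hypothesis (Ex. 5).

2. **Gaussian initial laws** (§3.1). We give an explicit completeness criterion for nonresonant linear systems (Thm. 6), and prove completeness for generic nonlinear drifts with a gradient far field (Thm. 8).

3. **One initial law for all drifts** (§3.2). A single generic initial density identifies every drift with a given far field from one snapshot (Thm. 9). If that density and the observation time are known, the far field need only be known to satisfy a Nyquist condition (Cor. 10).

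**Positioning.** The strongest results we know for general non-gradient drifts use many marginals. Yu & Li (2026) identify drift and diffusion from a continuum of marginals, for a comeager set of initial densities that depends on the system. Botvinick-Greenhouse & Yang (2026) use more than $2m+1$ generic densities together with their weighted divergences. Identification from one stationary density is known when the drift has a prescribed acyclic structure (Schwank & Drton, 2026). We assume known diffusion and a linear far field. In return we use one time, no time derivative, and no structure inside the unknown region. App. B credits the inverse-problem techniques behind the proofs.

## 2 What can be identified from one snapshot

Fix a real matrix $A$ whose eigenvalues have negative real parts, and let

$$\mathcal F_A:=\{x\mapsto Ax+f(x):\ f\in C_c^\infty(\mathbb R^m;\mathbb R^m)\}.$$

We call $Ax$ the *far field*. No bound is placed on $f$ or on the size of its support. Write $L_F:=\Delta+F\cdot\nabla$ and $L_F^*\rho:=\Delta\rho-\nabla\cdot(\rho F)$. The semigroup of (1) is $P_t$, so $\rho_t=P_t^*\rho_0$. The linear system has invariant law $\pi=\mathcal N(0,\Sigma_\infty)$, where $A\Sigma_\infty+\Sigma_\infty A^\top=-2I_m$. The letter $B$ denotes an open ball centered at the origin. Proofs are in App. D.

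### 2.1 The source gauge contains localized fields

**Proposition 1 (Localized source gauge).**

(i) *For any $K\le m-1$ smooth positive densities, every nonempty open set supports an infinite-dimensional space of smooth fields in $\ker\mathcal A_K$.*

(ii) *Take $K=m$ centered Gaussians with precision contrasts $\Xi_k:=\Sigma_k^{-1}-\Sigma_1^{-1}$. Suppose $\Xi_2x,\dots,\Xi_mx$ are independent for some $x$, and some linear combination of the $\Xi_k$ is definite. Then $\ker\mathcal A_K$ contains a nonzero smooth compactly supported field.*

Thus a localized gauge can survive even at the threshold $K=m$, where the polynomial gauge disappears.

### 2.2 Completeness removes the localized gauge

Outside the unknown region, a snapshot determines its own past.

**Proposition 2 (Exterior history).** *Let $F,F'\in\mathcal F_A$ equal $Ax$ outside a compact subset of $B$. Let $\rho_t,\rho_t'$ be their marginals from arbitrary initial laws. Suppose that, for some $T,T'>0$,*

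$$\rho_T=\rho'_{T'}\quad\text{on a nonempty open subset of }\mathbb R^m\setminus\bar B.\tag{2}$$

*Then $\rho_{T-s}=\rho'_{T'-s}$ on $\mathbb R^m\setminus\bar B$ for $0\le s<\min(T,T')$.*

To recover the interior from this history, the path must be rich enough. The condition we need is bounded completeness (Lehmann & Scheffé, 1950), with time as the parameter. We allow a finite symmetry group so that centered Gaussians are covered.

**Definition 3 (Complete path).** The path of $(F,\rho_0)$ is *complete* if there is a finite group $G\subset O(m)$, possibly trivial, with two properties.

- The law $\rho_0$ is $G$-invariant, and $F(\gamma x)=\gamma F(x)$ for $\gamma\in G$.
- For every nonempty open interval $\mathcal I\subset(0,\infty)$, a bounded $G$-invariant function $\psi$ with $\mathbb E_{\rho_t}\psi=0$ for all $t\in\mathcal I$ vanishes almost everywhere.

By the Hahn–Banach theorem, the second property says that $\{\rho_t\}_{t\in\mathcal I}$ spans a dense subspace of the $G$-invariant functions in $L^1$.

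**Theorem 4 (One snapshot identifies the drift).** *In the setting of Prop. 2, suppose the path of $(F,\rho_0)$ is complete. Then (2) implies $F'=F$, and $\rho'_{T'+s}=\rho_{T+s}$ for all $s\ge-\min(T,T')$.*

Nothing is assumed about the symmetry or completeness of the competing path, or about its distance from the true one.

The proof has three parts. By Prop. 2, the perturbation $h=F'-F$ acts on the true path without any effect outside $B$. Autonomy and completeness extend this property to every $G$-invariant solution of the Fokker–Planck equation. Testing on highly oscillatory solutions then shows that $h$ is a gradient, and finally that it vanishes.

Some hypothesis is needed, since a stationary path hides its whole gauge. For linear systems, the obstructions found by Guan et al. (2024) are generalized rotations. Excluding these is not enough.

**Example 5 (A resonant rigid body).** Let $m=3$, $A=-\operatorname{diag}(1,1,2)$ and $0<b<1$. The linear system has the centered Gaussian path

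$$\Sigma_t=\operatorname{diag}\bigl(1+be^{-2t},\ 1-be^{-2t},\ \tfrac12(1-b^2e^{-4t})\bigr).$$

No other linear drift generates this path. Yet for every $\chi\in C_c^\infty(\mathbb R)$, it is generated by

$$Ax+\chi(x_1^2+x_2^2+2x_3^2)\,(x_2x_3,\ x_1x_3,\ -x_1x_2).$$

Nguyen & Malysheva (2026) observed that a rigid-body field is invisible to two Gaussian slices. Here it is invisible at all times, because the third precision always equals the sum of the first two.

## 3 Complete paths are typical

Thm. 4 reduces identification to a property of the true path. We verify that property in three settings. Proofs are in App. E.

### 3.1 Gaussian initial laws

Call $A$ *nonresonant* if its eigenvalues $\lambda_1,\dots,\lambda_m$ are linearly independent over $\mathbb Q$. This holds for almost every $A$. Write $A=V\operatorname{diag}(\lambda)V^{-1}$. For $\rho_0=\mathcal N(y_0,\Sigma_0)$, define coefficients $c_\alpha$ by

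$$\exp\Bigl(z^\top V^{-1}y_0+\tfrac12z^\top V^{-1}(\Sigma_0-\Sigma_\infty)V^{-\top}z\Bigr)=\sum_{\alpha\in\mathbb N_0^m}c_\alpha z^\alpha .\tag{3}$$

**Theorem 6 (Linear systems).** *Let $F(x)=Ax$ with $A$ nonresonant. The path from $\mathcal N(y_0,\Sigma_0)$ is complete if either*

(i) *$c_\alpha\ne0$ for every $\alpha$; or*

(ii) *$y_0=0$ and $c_\alpha\neq0$ whenever $|\alpha|$ is even.*

*For every $\Sigma_0$, condition (i) holds for almost every $y_0$. For $y_0=0$, condition (ii) holds for almost every $\Sigma_0$.*

The linear flow multiplies $c_\alpha$ by $e^{t\lambda\cdot\alpha}$, so the criterion can be checked on the snapshot itself. Every nondegenerate Gaussian can also be run backward for a short time. Thms. 4 and 6 therefore show that, for nonresonant $A$, *almost every Gaussian is unreachable by the nonlinear drifts in $\mathcal F_A$*, from any initial law and in any positive time.

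**Example 7 (The aliasing system).** Let $m=2$ and $A=-aI_2+\nu J$, where $J$ is rotation by a right angle, $a>0$ and $\nu\ne0$. Condition (ii) holds whenever $\Sigma_0$ is anisotropic and $\operatorname{tr}\Sigma_0\ne2/a$. This is the system that Nguyen & Malysheva (2026) use to exhibit aliasing. Infinitely many equally spaced snapshots miss a suitable global change of its rotation rate, but a single snapshot detects every localized change.

The true drift need not be linear. Let $\mathcal D_B$ be the Fréchet space of smooth fields supported in $\bar B$.

**Theorem 8 (Generic nonlinear systems).** *Let $A$ be symmetric. For a comeager set of $f\in\mathcal D_B$, the following holds. For every $0\prec\Sigma_0\prec2\Sigma_\infty$ and almost every $y_0$, the path of $Ax+f$ from $\mathcal N(y_0,\Sigma_0)$ is complete.*

Only the far field is required to be a gradient. The field $f$ carries the circulation.

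### 3.2 One initial law for all drifts

Thms. 6 and 8 rely on separating eigenvalues. The next result needs no spectral condition. Give the probability densities on $\mathbb R^m$ the $L^1$ metric.

**Theorem 9 (Universal initial laws).** *For each $A$ there is a comeager set of densities $\rho_0$ such that the path of $(F,\rho_0)$ is complete for every $F\in\mathcal F_A$. For each such $\rho_0$ and every $T>0$, the map $F\mapsto\rho_T$ is injective on $\mathcal F_A$.*

The proof places a small amount of initial mass far away. That mass reaches the center after the rest of the population has equilibrated, so it acts as a separate experiment. Distant mass also reveals the far field.

**Corollary 10 (Unknown far field).** *The comeager set in Thm. 9 can be chosen with the following further property. Let $F\in\mathcal F_A$ and $F'\in\mathcal F_{A'}$, for any stable $A'$. If both drifts carry $\rho_0$ to the same law at time $T$, then $e^{A'T}=e^{AT}$. If also all eigenvalues of $A$ and $A'$ have imaginary parts in $(-\pi/T,\pi/T)$, then $F'=F$.*

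## 4 Discussion

Source constraints and snapshots are both ambiguous, but about different changes of the drift. Fewer than $m$ source constraints always miss some localized circulation. One snapshot of a complete path misses none. Any alternative explanation of that snapshot must alter the drift on an unbounded set.

These are statements about exact laws. The proof uses analytic continuation and density arguments and gives no modulus of continuity. We expect recovery from one snapshot to be severely ill-conditioned, so several snapshots remain valuable for stable estimation. The generic densities of Thm. 9 also have heavy, irregular tails, which is why we treat Gaussian initial laws separately.

Some restriction on the far field is necessary in Thm. 4, since any Gaussian snapshot is stationary for its own score. One question remains open. For a Gaussian path that is not complete, as in Ex. 5, does one snapshot detect every localized change that the entire path detects?

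# Appendix

App. A lists the hypotheses of each claim, and App. B credits earlier techniques. App. C collects the analytic tools. Apps. D and E prove the results of §2 and §3.

## A Hypothesis ledger

| Claim | Status | Scope |
|---|---|---|
| Prop. 1 | proved | source constraints only |
| Prop. 2 | proved | common linear far field; arbitrary initial laws |
| Thm. 4 | proved | as Prop. 2, with the true path complete |
| Exs. 5, 7 | proved | explicit computations |
| Thm. 6 | proved | linear nonresonant truth; Gaussian initial law |
| Thm. 8 | proved | symmetric $A$; generic drift; Gaussian initial law |
| Thm. 9 | proved | every drift; comeager set depending only on $A$ |
| Cor. 10 | proved | initial law and time shared by both systems |
| Incomplete Gaussian paths; rates | open | not used |

## B Extended related work

**Final-time and passive measurements.** Bouchouev & Isakov (1997) use knowledge of a coefficient on a subinterval to turn final-time data into data over a time interval, in one dimension. Suzuki & Murayama (1980) recover a one-dimensional coefficient from an unknown initial state that excites every mode. The closest multidimensional result we know is Theorem 1.20 of Feizmohammadi & Krupchyk (2025). It recovers a scalar potential in a self-adjoint heat equation on a closed manifold from observations over a time interval, assuming the spectrum is eventually simple. Thm. 4 combines the ideas behind these results. It recovers a vector field in a non-self-adjoint equation from one time, and Thm. 9 removes spectral simplicity.

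**Tools.** Exterior backward uniqueness with bounded lower-order coefficients is due to Escauriaza et al. (2003). We give a direct Fourier proof for a linear drift. Lem. 13 is an elementary case of the Carleman method of Fursikov & Imanuvilov (1996). Lem. 14 is a Runge theorem of the kind proved for the heat equation by Jones (1975). Recovery of a drift from *all* boundary or exterior experiments is known (Cheng et al., 2001; for gradient drifts, Albeverio & Marinelli, 2005). The last two steps in the proof of Thm. 4 adapt the standard X-ray argument to $G$-invariant solutions. Generic spectral simplicity goes back to work such as Uhlenbeck (1976), and our Baire argument follows the theory of universal vectors (Grosse-Erdmann, 1999).

## C Analytic tools

### C.1 Standard facts

**(F1) Regularity.** For $F\in\mathcal F_A$ and any initial law, $\rho_t$ is smooth and depends continuously on $t>0$ in $L^1$. Both $P_t^*$ and $P_t$ are strongly continuous semigroups on $L^1(dx)$, the latter because $\nabla\cdot F$ is bounded. Distributional solutions of parabolic equations with smooth coefficients and smooth right-hand side are smooth. For homogeneous solutions, $L^1_{\rm loc}$ convergence implies $C^\infty_{\rm loc}$ convergence, and they are analytic in $x$ where the coefficients are analytic (Eidel'man, 1969).

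**(F2) Time analyticity.** Let $f$ be bounded and Lipschitz, and let $\rho_0/\pi\in L^2(\pi)$. For the drift $Ax+f$, the map $t\mapsto\rho_t/\pi\in L^2(\pi)$ is real analytic on $(0,\infty)$. Indeed, the linear generator is $\pi^{-1}\nabla\cdot(\pi N\nabla\,\cdot\,)$ with $N=-\Sigma_\infty A^\top$, whose symmetric part is $I_m$. Its form on $H^1(\pi)$ is closed and sectorial, and stays so after adding $f\cdot\nabla$. The semigroup is therefore analytic (Kato, 1966, Chs. VI and IX).

**(F3) Dependence on the drift.** Write $P_t^{f*}$ for the evolution under $Ax+f$. For a probability law $\rho$, Girsanov's theorem and Pinsker's inequality give
$$\|P_t^{f*}\rho-P_t^{f'*}\rho\|_1\le\sqrt t\,\|f-f'\|_\infty .$$
If $\rho$ has finite second moment, $P_t^{f*}\rho$ converges in $L^1$ to the invariant density $\pi^f$, uniformly over Lipschitz $f$ with $\|f\|_\infty\le C$. This is Harris' theorem (Hairer & Mattingly, 2011). The Lyapunov function $x^\top\Sigma_\infty^{-1}x$ and the local lower bounds on the transition density are uniform in such $f$.

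**(F4) Keldysh's theorem.** Let $S$ be self-adjoint with $S^{-1}$ in a Schatten class, and let $ES^{-1}$ be compact. Then $S+E$ has discrete spectrum, and its generalized eigenvectors span a dense subspace (Gohberg & Krein, 1969, Ch. V, §10).

We use $\hat z(\xi)=\int e^{-i\xi\cdot x}z(x)\,dx$. Pairings written as integrals are bilinear.

### C.2 Exterior backward uniqueness

**Lemma 11 (Support criterion).** *Let $z\in L^1(\mathbb R^m)$ or $z\in L^\infty(\mathbb R^m)$. Suppose $\hat z$ coincides on $\mathbb R^m$, as a distribution, with*

$$\Phi(\xi)=\int_0^\infty g_r(\xi)\,e^{\xi^\top Q_r\xi}\,dr .$$

*Here $0\preceq Q_r\preceq CI_m$, each $g_r$ is entire, and $|g_r(\xi)|\le c(r)(1+|\xi|)e^{R|\operatorname{Im}\xi|}$ with $c\in L^1(0,\infty)$. Then $z=0$ outside $[-R-1,R+1]^m$.*

*Proof.* Fix a coordinate $j$ and $\eta\in\mathbb R^m$. The function $\varphi(\zeta):=\Phi(\eta+\zeta e_j)$ is entire of order at most $2$. If $\zeta=u+iv$ with $v^2\ge3u^2$, then $\xi=\eta+\zeta e_j$ satisfies

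$$\operatorname{Re}\xi^\top Q_r\xi\le2\eta^\top Q_r\eta+(2u^2-v^2)\,e_j^\top Q_re_j\le2C|\eta|^2 .$$

In that region, therefore,

$$|\varphi(\zeta)|\le C_\eta\, e^{(R+1)|\operatorname{Im}\zeta|}.\tag{4}$$

These growth bounds are locally uniform in $\eta$.

Suppose $z\in L^1$, so that $\varphi$ is bounded on $\mathbb R$. The rest of the plane consists of four sectors of opening $\pi/3$. On the boundary of each, $\varphi(\zeta)e^{\pm i(R+1)\zeta}$ is bounded, with the plus sign in the upper half-plane. Since $2<3$, the Phragmén–Lindelöf theorem extends (4) to $\mathbb C$.

For $\eta_j=0$, the function $\varphi$ is the Fourier transform in $x_j$ of the partial Fourier transform of $z$ at $\eta$. By the Paley–Wiener theorem, that partial transform vanishes for $|x_j|>R+1$. This holds for all such $\eta$ and all $j$, which proves the claim.

If $z\in L^\infty$, take $0\ne\chi\in C_c^\infty$ with inverse Fourier transform $\check\chi$. Then $z\check\chi\in L^1$. Its transform is a multiple of $\Phi*\chi$, which obeys the same growth bounds. The argument applies to $z\check\chi$, and the analytic function $\check\chi$ is nonzero almost everywhere. ∎

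**Lemma 12 (Exterior backward uniqueness).** *Let $M$ be a real matrix and $c\in\mathbb R$. Let $w\in C([a,b];L^1(\mathbb R^m))$ solve*
$$\partial_tw=\Delta w-\nabla\cdot(wMx)+cw\quad\text{on }(a,b)\times(\mathbb R^m\setminus\bar B).$$
*If $w_b=0$ outside $\bar B$, then $w_t=0$ outside $\bar B$ for all $t\in[a,b]$.*

*Proof.* Multiplying by $e^{-ct}$, assume $c=0$. Take a smooth $\chi$ equal to $0$ near $\bar B$ and to $1$ near infinity. Then $z=\chi w$ satisfies $z_b=0$ and, on all of $\mathbb R^m$,

$$\partial_tz=\Delta z-\nabla\cdot(zMx)+g,\qquad g=w(\Delta\chi+Mx\cdot\nabla\chi)-2\nabla\cdot(w\nabla\chi).$$

Since $\nabla\chi$ has compact support, $|\hat g_t(\xi)|\le C(1+|\xi|)e^{C|\operatorname{Im}\xi|}$. The transformed equation is $\partial_t\hat z=-|\xi|^2\hat z+M^\top\xi\cdot\nabla_\xi\hat z+\hat g$. Integrating along characteristics gives

$$\hat z_t(\xi)=-\int_0^{b-t}\hat g_{t+r}(e^{-M^\top r}\xi)\,e^{\xi^\top Q_r\xi}\,dr,\qquad Q_r=\int_0^re^{-Mu}e^{-M^\top u}\,du .$$

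By Lem. 11, $w_t$ vanishes near infinity. For $a<t<b$ it is analytic on the connected set $\mathbb R^m\setminus\bar B$, so it vanishes there. The case $t=a$ follows by continuity. ∎

### C.3 Compactly supported and local solutions

In this subsection, $D=\Delta+b\cdot\nabla+c$ has smooth time-independent coefficients on $\mathbb R^m$.

**Lemma 13 (Carleman bounds).**

(i) *Let $\mathcal J'$ be a compact subinterval of a bounded open interval $\mathcal J$. For smooth $w$ on $\bar{\mathcal J}\times\mathbb R^m$ that vanishes for $x\notin\bar B$,*
$$\|w\|_{L^2(\mathcal J'\times B)}\le C\,\|(\partial_t-D)w\|_{L^2(\mathcal J\times B)}.$$

(ii) *For $u\in C_c^\infty(B)$ and $k\ge1$, we have $k\|u\|_2\le C\|(D+k^2)u\|_2$, with $C$ independent of $k$.*

*Proof.* Let $\mathcal J=(t_1,t_2)$ and $\theta(t)=[(t-t_1)(t_2-t)]^{-1}$. Choose $x_0\notin\bar B$, put $d=|x-x_0|$, and take $R_0>\sup_Bd^2$. Set $\varphi=\tau\theta\,(d^2-R_0)$ and $v=e^\varphi w$. Then $v$ vanishes to infinite order at $t_1$ and $t_2$. We have $e^\varphi(\partial_t-\Delta)w=Sv+Nv$, where

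$$S=-\Delta-|\nabla\varphi|^2-\partial_t\varphi,\qquad N=\partial_t+2\nabla\varphi\cdot\nabla+\Delta\varphi .$$

The operator $S$ is symmetric and $N$ is skew. Hence

$$\|Sv+Nv\|_2^2\ge\langle[S,N]v,v\rangle=\iint8\tau\theta|\nabla v|^2+\bigl(32\tau^3\theta^3d^2+16\tau^2\theta\theta'd^2+\tau\theta''(d^2-R_0)\bigr)|v|^2 .$$

Both $\theta$ and $d$ are bounded below, while $|\theta'|\le C\theta^2$ and $|\theta''|\le C\theta^3$. For large $\tau$, the right side is therefore at least a fixed positive multiple of $\iint\tau\theta|\nabla v|^2+\tau^3\theta^3|v|^2$. The lower-order terms of $D$ contribute at most $C\iint|\nabla v|^2+\tau^2\theta^2|v|^2$ and are absorbed. Fix such a $\tau$. Since $e^\varphi\le1$ on $\mathcal J\times B$ and is bounded below on $\mathcal J'\times B$, part (i) follows.

For (ii), omit time, set $\theta=1$, and replace $S$ by $S-k^2$. The shift does not change the commutator, so $\|u\|_{H^1}\le C\|(D+k^2)u\|_2$. Then

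$$k^2\|u\|_2^2=\langle(D+k^2)u,u\rangle-\langle Du,u\rangle\le C\|(D+k^2)u\|_2^2 .\qquad∎$$

**Lemma 14 (Runge approximation).** *Let $F\in\mathcal F_A$ equal $Ax$ outside $B$, and let $L_F^*\phi=\mu\phi$ near $\bar B$. For $0<a<b$, the function $e^{\mu t}\phi$ is a limit in $L^2((a,b)\times B)$ of solutions $P_t^*\phi_n$ with $\phi_n\in C_c^\infty(\mathbb R^m)$.*

*Proof.* Let $g\in L^2((a,b)\times B)$ annihilate all these solutions, and extend $g$ by zero. For $0\le t\le b$ put $\psi_t=\int_t^bP_{s-t}g_s\,ds$. Then $\psi\in C([0,b];L^1)$, $-(\partial_t+L_F)\psi=g$ and $\psi_b=0$. The assumption on $g$ says that $\psi_0=0$.

Apply Lem. 12 to $\psi_{b-t}$, with $M=-A$ and $c=-\operatorname{tr}A$. It shows that $\psi$ is supported in $[0,b]\times\bar B$. Because $\psi_0=\psi_b=0$, its extension by zero solves the same equation on $\mathbb R^{1+m}$. Thus

$$\iint g\,e^{\mu t}\phi=\iint\psi\,(\partial_t-L_F^*)(e^{\mu t}\phi)=0 .$$

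The Hahn–Banach theorem finishes the proof. ∎

**Lemma 15 (Plane waves).** *Let $|\omega|=1$, and let a smooth function $a$ solve $2\omega\cdot\nabla a+(b\cdot\omega)a=0$. For each $k\ge1$, the equation $(D+k^2)u=0$ has a smooth solution $u=e^{ik\omega\cdot x}a+r_k$ on $2B$ with*
$$k\|r_k\|_{L^2(B)}+\|\nabla r_k\|_{L^2(B)}\le C .$$

*Proof.* We need $(D+k^2)r_k=-e^{ik\omega\cdot x}Da$, whose right side is bounded in $L^2(2B)$. Apply Lem. 13(ii) to the transpose of $D$ on $2B$. The Hahn–Banach theorem then gives a solution with $\|r_k\|_{L^2(2B)}\le C/k$, and it is smooth by ellipticity. Multiply its equation by $\chi^2\bar r_k$, where $\chi\in C_c^\infty(2B)$ equals $1$ on $B$, and integrate by parts. This gives the gradient bound. ∎

## D Proofs for Section 2

**Proof of Prop. 1.** Put $\ell_k=\log(\rho_{t_k}/\rho_{t_1})$. A field $h$ lies in $\ker\mathcal A_K$ exactly when $\rho_{t_1}h$ is divergence-free and $h\cdot\nabla\ell_k=0$ for all $k$. For smooth $p_1,\dots,p_{m-1}$, define a field $X(p_1,\dots,p_{m-1})$ by
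$$X\cdot v=\det(v,\nabla p_1,\dots,\nabla p_{m-1}).$$
It is divergence-free by the Piola identity, and is orthogonal to each $\nabla p_j$.

(i) Every open set contains a smaller one on which $\ell=(\ell_2,\dots,\ell_K)$ has constant rank, at most $m-2$. Choose local coordinates $y$ in which $\ell$ depends only on $y_1,\dots,y_{m-2}$. Take $h=\rho_{t_1}^{-1}X(\chi,y_1,\dots,y_{m-2})$, with $\chi$ compactly supported in the chart. The map $\chi\mapsto h$ is injective, since $h=0$ forces $\partial\chi/\partial y_m=0$.

(ii) Take $h=\rho_{t_1}^{-1}\chi(\ell)X(\ell_2,\dots,\ell_m)$ with $\chi\in C_c^\infty(\mathbb R^{m-1})$. The factor $\chi(\ell)$ is constant along $X$, so $h\in\ker\mathcal A_K$. Definiteness makes $\ell$ proper, so $h$ has compact support. Independence makes $h$ nonzero for suitable $\chi$. ∎

**Proof of Prop. 2.** Shift the clock of the second path so that its snapshot occurs at time $T$. Both paths are then smooth for $t>t_0:=T-\min(T,T')$. With $h=F'-F$, the difference $w=\rho'-\rho$ solves

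$$(\partial_t-L_{F'}^*)w=-\nabla\cdot(\rho h).\tag{5}$$

Outside $\bar B$, this is the homogeneous equation with drift $Ax$. By (2) and spatial analyticity, $w_T=0$ outside $\bar B$. Lem. 12 gives the same for $t_0<t\le T$. ∎

**Proof of Thm. 4.** Keep the notation of the previous proof. Put $\delta=(T-t_0)/4$, $\mathcal I=(t_0+\delta,t_0+2\delta)$ and $\mathcal J=(\delta,2\delta)$.

*Step 1: from one path to all local solutions.* Call a complex solution $u$ of $\partial_su=L_F^*u$ on $\mathcal J\times B$ *silent* if

$$(\partial_s-L_{F'}^*)w=-\nabla\cdot(uh)\tag{6}$$

has a smooth solution on $\mathcal J\times\mathbb R^m$ that vanishes for $x\notin\bar B$.

Silent solutions form a linear space that is closed under $L^1_{\rm loc}$ convergence. Indeed, if $u_n\to u$, the right sides of (6) converge smoothly on compact time intervals, by (F1). The corresponding $w_n$ converge in $L^2_{\rm loc}$ by Lem. 13(i), and their limit is smooth by (F1).

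For $t\in\mathcal I$, the solution $s\mapsto P_s^*\rho_t=\rho_{t+s}$ is silent, by (5) and Prop. 2. Since $P_s^*$ contracts $L^1$, completeness makes $P_s^*\phi_0$ silent for every $G$-invariant $\phi_0\in L^1$. Now let $\phi$ be $G$-invariant with $L_F^*\phi=\mu\phi$ near $\bar B$. Averaging the approximations of Lem. 14 over $G$ shows that $e^{\mu s}\phi$ is silent.

*Step 2: an orthogonality relation.* Let $w$ solve (6) for $u=e^{\mu s}\phi$. Then $(\partial_s-\mu)w$ solves the homogeneous equation and vanishes outside $\bar B$. It is zero by Lem. 13(i). Hence $w=e^{\mu s}w_0(x)$, where $w_0$ is supported in $\bar B$ and $(L_{F'}^*-\mu)w_0=\nabla\cdot(\phi h)$. Integration by parts gives

$$\int\phi\;h\cdot\nabla v=0\qquad\text{whenever }L_{F'}v=\mu v\text{ near }\bar B.\tag{7}$$

*Step 3: $h$ is a gradient.* Choose a unit vector $\omega$ fixed by no element of $G$ other than the identity. Such vectors are dense in the sphere. Write $x^\perp=x-(x\cdot\omega)\omega$, take $\chi\in C_c^\infty(\omega^\perp)$, and set

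$$a=\exp\Bigl(\tfrac12\int_0^{x\cdot\omega}F(x^\perp+s\omega)\cdot\omega\,ds\Bigr),\qquad H=\tfrac12\int_{-\infty}^0h(x+s\omega)\cdot\omega\,ds,\qquad a'=\frac{\chi(x^\perp)\,e^{-H}}{a}.$$

Then $2\omega\cdot\nabla a=(F\cdot\omega)a$ and $2\omega\cdot\nabla a'=-(F'\cdot\omega)a'$. For $\mu=-k^2$, Lem. 15 supplies

$$u_k=e^{ik\omega\cdot x}a+r_k,\qquad v_k=e^{-ik\omega\cdot x}a'+r_k',$$

with $L_F^*u_k=\mu u_k$ and $L_{F'}v_k=\mu v_k$.

Insert $\phi_k=\sum_{\gamma\in G}u_k\circ\gamma$ and $v_k$ into (7), divide by $-ik$, and let $k\to\infty$. The remainders contribute $O(1/k)$. The terms with $\gamma\ne I_m$ tend to zero by the Riemann–Lebesgue lemma. Since $h\cdot\omega=2\omega\cdot\nabla H$, we obtain

$$0=\int(h\cdot\omega)\,\chi(x^\perp)\,e^{-H}dx=2\int_{\omega^\perp}\chi(y)\Bigl(1-e^{-\frac12\int_{\mathbb R}h(y+s\omega)\cdot\omega\,ds}\Bigr)dy .$$

As $\chi$ is arbitrary and $h$ is real, $\int_{\mathbb R}h(y+s\omega)\cdot\omega\,ds=0$ for all $y$. By continuity this holds for every $\omega$. Taking Fourier transforms in $y$ gives $\hat h(\xi)\cdot\omega=0$ whenever $\omega\perp\xi$, so $h$ is curl-free. The exterior of $B$ is connected, so $h=2\nabla U$ with $U\in C_c^\infty(B)$. In particular, $H=U$.

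*Step 4: the potential vanishes.* Put $q=L_Fe^U$, which is supported in $B$. If $L_{F'}v=\mu v$, the product rule gives

$$(L_F-\mu)\bigl((e^U-1)v\bigr)=qv+h\cdot\nabla v .$$

The function $(e^U-1)v$ is compactly supported in $B$. Pairing with $\phi$ and using (7) yields $\int q\phi v=0$. With $\phi_k$ and $v_k$ as above, the limit $k\to\infty$ gives $\int qe^{-U}\chi(x^\perp)\,dx=0$.

Thus the Fourier transform of $qe^{-U}$ vanishes on a dense family of hyperplanes $\omega^\perp$, and $q=0$. Now $L_Fe^U=0$ in $B$ and $e^U=1$ on $\partial B$. The maximum principle gives $U=0$, so $F'=F$.

Finally, (5) is now homogeneous, and Lem. 13(i) gives $\rho'=\rho$ on $(t_0,T)$. Weak continuity and the Markov property extend this to $[t_0,\infty)$. ∎

**Verification of Ex. 5.** The covariance solves $\dot\Sigma=A\Sigma+\Sigma A+2I_3$. With $z=be^{-2t}$, its precisions satisfy

$$p_1+p_2=\frac1{1+z}+\frac1{1-z}=\frac2{1-z^2}=p_3 .$$

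The field $e=(x_2x_3,x_1x_3,-x_1x_2)$ is divergence-free, and $e\cdot\Sigma_t^{-1}x=x_1x_2x_3(p_1+p_2-p_3)=0$. It also conserves $x_1^2+x_2^2+2x_3^2$. So the added field lies in $\ker\mathcal A_{\rho_t}$ for every $t$, and the path is unchanged by uniqueness for the Fokker–Planck equation.

If $A+M$ generated the same path, then $M_{ij}(\Sigma_t)_{jj}+M_{ji}(\Sigma_t)_{ii}=0$ for all $i,j,t$. No two variances are proportional as functions of $t$, so $M=0$. ∎

## E Proofs for Section 3

### E.1 Linear systems

**Proof of Thm. 6.** Take $G$ trivial in case (i), and $G=\{\pm I_m\}$ in case (ii). Let $\psi$ be bounded and $G$-invariant, with $\mathbb E_{\rho_t}\psi=0$ on an interval. Put $\Psi=\psi*\pi$ and

$$\Theta(y,C)=\int\psi\,d\mathcal N(y,\Sigma_\infty+C).$$

This function is real analytic where $\Sigma_\infty+C\succ0$, and $\Theta(y,0)=\Psi(y)$. Its derivative in $C$ along a symmetric matrix $E$ is $\frac12\nabla_y^\top E\nabla_y\Theta$. Its Taylor series at the origin is therefore $\exp(y\cdot\nabla+\frac12\nabla^\top C\nabla)\Psi(0)$.

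We have $\mathbb E_{\rho_t}\psi=\Theta\bigl(e^{At}y_0,\ e^{At}(\Sigma_0-\Sigma_\infty)e^{A^\top t}\bigr)$. This is analytic in $t>0$, so it vanishes for all $t>0$. Substituting $e^{At}=V\operatorname{diag}(e^{\lambda_jt})V^{-1}$ and using (3) gives, for large $t$, the absolutely convergent series

$$0=\sum_\alpha c_\alpha\,\bigl[(V^\top\nabla)^\alpha\Psi\bigr](0)\;e^{t\lambda\cdot\alpha}.$$

The exponents are distinct by nonresonance, and their real parts tend to $-\infty$. Suppose some coefficient is nonzero, and let $\kappa$ be the largest real part among the corresponding exponents. Multiplying by $e^{-\kappa t}$ shows that a nonzero finite trigonometric sum tends to zero, which is impossible. So every coefficient vanishes.

In case (i), all derivatives of $\Psi$ vanish at the origin. In case (ii), those of even order vanish, and the others vanish because $\Psi$ is even. Hence $\Psi=0$. Since $\hat\pi$ has no zeros, $\psi=0$.

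For fixed $\Sigma_0$, the coefficient $c_\alpha$ is a polynomial in $y_0$ with leading part $(V^{-1}y_0)^\alpha/\alpha!$. For $y_0=0$ and even $|\alpha|$, it is a polynomial in $\Sigma_0$. This polynomial is nonzero at the complex symmetric matrix for which every entry of $V^{-1}(\Sigma_0-\Sigma_\infty)V^{-\top}$ equals one. A nonzero polynomial vanishes on a null set of real arguments, and there are countably many $\alpha$. ∎

**Verification of Ex. 7.** The eigenvalues $-a\pm i\nu$ are independent over $\mathbb Q$, and $\Sigma_\infty=I_2/a$. Take the rows of $V^{-1}$ to be $(1,\pm i)$, and put $C=\Sigma_0-\Sigma_\infty$. The matrix $V^{-1}CV^{-\top}$ has diagonal entries $C_{11}-C_{22}\pm2iC_{12}$ and off-diagonal entry $\operatorname{tr}C$. All are nonzero by assumption. Multiplying $z_1$ and $z_2$ by suitable constants of modulus one makes all of them positive. Every coefficient of even total degree in (3) is then positive. ∎

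### E.2 Generic nonlinear systems

**Proof of Thm. 8.** Write $L_f$ for $L_{Ax+f}$ on the complex space $L^2(\pi)$. Its transpose for the pairing $\int uv\,\pi$ is $L_f^\dagger u=\pi^{-1}L_{Ax+f}^*(u\pi)$. Since $A$ is symmetric, $L_0$ is self-adjoint, with Hermite eigenfunctions and eigenvalues $\lambda\cdot\alpha$. Thus $(L_0-1)^{-1}$ lies in every Schatten class of exponent greater than $m$.

The operators $L_f-L_0$ and $L_f^\dagger-L_0$ have order one and bounded coefficients, so they are relatively compact. Hence (F4) applies to $L_f$ and $L_f^\dagger$, and $L_f-\mu$ is Fredholm of index zero.

*Step 1: generically, every eigenspace is a line.* Let $\mathcal O_n$ be the set of $f\in\mathcal D_B$ with $\dim\ker(L_f-\mu)\le1$ for all $|\mu|\le n$. It is open, by compactness of the disc and upper semicontinuity of the kernel dimension.

To prove density, start with any nonempty open subset of $\mathcal D_B$. Shrink it so that some circle $|\mu|=n'>n$ avoids the spectrum throughout. The total algebraic multiplicity inside the circle is then locally constant (Kato, 1966, Ch. IV), and we may assume it is constant.

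Shrink the set again around a point that maximizes the number of distinct eigenvalues inside the circle. No eigenvalue splits there. Each eigenvalue $\mu_i(f)$ equals $\operatorname{tr}(L_f\Pi_i)/\operatorname{rank}\Pi_i$, where $\Pi_i$ is its Riesz projection, so it is differentiable along lines. Shrink once more around a point that minimizes $\sum_i\dim\ker(L_f-\mu_i(f))$. By upper semicontinuity, each of these dimensions is now constant.

Suppose one of them is at least two, at $f$ and $\mu=\mu_i(f)$. Choose a nonconstant $\psi\in\ker(L_f-\mu)$. The space $\ker(L_f^\dagger-\mu)$ also has dimension at least two, so it contains $u\ne0$ with $\int u\psi\,\pi=0$.

Let $g\in\mathcal D_B$. Since the kernel dimension is constant, there are eigenfunctions $\psi_\varepsilon$ of $L_{f+\varepsilon g}$, with eigenvalues $\mu_\varepsilon=\mu_i(f+\varepsilon g)$, that converge to $\psi$ in the graph norm of $L_0$. Pairing their equation with $u$ gives

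$$\varepsilon\int u\,(g\cdot\nabla\psi_\varepsilon)\,\pi=(\mu_\varepsilon-\mu)\int u\,\psi_\varepsilon\,\pi .$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Then $\int u\,(g\cdot\nabla\psi)\,\pi=0$ for every $g$, so $u\nabla\psi=0$ on $B$.

By elliptic unique continuation, $u$ vanishes on no open set. Thus $\psi$ equals a constant $c$ on $B$, and the eigenvalue equation gives $\mu c=0$. The function $\psi-c$ solves the same equation and vanishes on $B$, hence everywhere. This contradicts the choice of $\psi$. So $\mathcal O_n$ is dense, and $\bigcap_n\mathcal O_n$ is comeager.

*Step 2: almost every mean excites every mode.* Fix $f\in\bigcap_n\mathcal O_n$, and choose an eigenfunction $\psi_\mu$ of $L_f$ for each eigenvalue. The condition $\Sigma_0\prec2\Sigma_\infty$ gives $u_0:=\rho_0/\pi\in L^2(\pi)$ for every $y_0$. Up to a nonvanishing factor and a linear change of variable, $y_0\mapsto\mathbb E_{\rho_0}\psi_\mu$ is the everywhere convergent Laplace transform of $\psi_\mu e^{-x^\top\Sigma_0^{-1}x/2}$. It is analytic and not identically zero. So for almost every $y_0$, we have $\mathbb E_{\rho_0}\psi_\mu\ne0$ for all $\mu$.

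*Step 3: completeness.* Let $\mathcal V$ be the closed span of $\{\rho_t/\pi\}_{t\in\mathcal I}$ in $L^2(\pi)$. By (F2), it contains $e^{tL_f^\dagger}u_0$ for every $t>0$. Taking Laplace transforms and continuing analytically, it contains $(z-L_f^\dagger)^{-1}u_0$ for all $z$ in the connected resolvent set. Contour integration then gives $(L_f^\dagger-\mu)^j\Pi_\mu u_0\in\mathcal V$ for all $j\ge0$, where $\Pi_\mu$ is the Riesz projection of $L_f^\dagger$.

By Step 1, the range of $\Pi_\mu$ is a single Jordan block. By Step 2, $\int(\Pi_\mu u_0)\psi_\mu\,\pi=\mathbb E_{\rho_0}\psi_\mu\ne0$. So $\Pi_\mu u_0$ is not in the range of $L_f^\dagger-\mu$, and it generates the block. Thus $\mathcal V$ contains all generalized eigenvectors, and $\mathcal V=L^2(\pi)$ by (F4). Multiplication by $\pi$ maps $L^2(\pi)$ continuously onto a dense subspace of $L^1$, so the path is complete with $G$ trivial. ∎

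### E.3 Universal initial laws

Let $\mathcal K_n$ be the set of fields with Lipschitz constant at most $n$ that vanish for $|x|\ge n$. It is compact in the uniform norm. Write $\pi_y=\pi(\cdot-y)$. The path $t\mapsto\pi_{e^{At}y}$ solves the Fokker–Planck equation of the linear system, so Duhamel's formula gives

$$P_s^{f*}\pi_{e^{-As}y}=\pi_y-\int_0^sP_r^{f*}\,\nabla\cdot(f\pi_{e^{-Ar}y})\,dr.\tag{8}$$

For $y\ne0$, the norm $|e^{-Ar}y|$ grows exponentially. As $s\to\infty$, (8) therefore converges in $L^1$ to a probability density $\beta_y^f$, which describes a population that has arrived from infinity. The convergence is uniform in $f\in\mathcal K_n$ and locally uniform in $y\neq0$. By (F3), $\beta_y^f$ is continuous in $(f,y)$. The definition also gives $P_t^{f*}\beta_y^f=\beta_{e^{At}y}^f$.

**Lemma 16 (Populations from infinity span $L^1$).** *For $f\in C_c^\infty$, the densities $\{\beta_y^f\}_{y\ne0}$ span a dense subspace of $L^1$.*

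*Proof.* Let $\psi\in L^\infty$ annihilate them all. Put
$$g_r=\nabla\cdot(fP_r\psi)-(\nabla\cdot f)P_r\psi,$$
which is $f\cdot\nabla P_r\psi$. Since $\|P_r\psi\|_\infty\le\|\psi\|_\infty$, we have, uniformly in $r$,
$$\|g_r*\pi\|_1\le C,\qquad|\hat g_r(\xi)|\le C(1+|\xi|)e^{R|\operatorname{Im}\xi|},$$
where $R$ depends only on the support of $f$. Pairing (8) with $\psi$ and letting $s\to\infty$ gives

$$(\psi*\pi)(y)=-\int_0^\infty(g_r*\pi)(e^{-Ar}y)\,dr\qquad(y\ne0).$$

The integrand has $L^1(dy)$ norm at most $Ce^{r\operatorname{tr}A}$, which is integrable in $r$. Take Fourier transforms and divide by $\hat\pi$:

$$\hat\psi(\xi)=-\int_0^\infty e^{r\operatorname{tr}A}\,\hat g_r(e^{A^\top r}\xi)\,e^{\xi^\top Q_r\xi}\,dr,\qquad Q_r=\tfrac12\bigl(\Sigma_\infty-e^{Ar}\Sigma_\infty e^{A^\top r}\bigr).$$

Here $Q_r=\int_0^re^{Au}e^{A^\top u}du$ is nonnegative and bounded, and $e^{A^\top r}$ is bounded. By Lem. 11, $\psi$ vanishes outside a cube that depends only on $A$ and $f$.

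Because $P_t^{f*}\beta_y^f=\beta_{e^{At}y}^f$, each $P_t\psi$ annihilates the same family and vanishes outside the same cube. It is a smooth solution of $\partial_tu=L_{Ax+f}u$ for $t>0$. Lem. 13(i) gives $P_t\psi=0$, and letting $t\to0$ gives $\psi=0$. ∎

**Proof of Thm. 9.** Fix $n$, a point $y\ne0$ and an open interval $\mathcal I\subset(0,\infty)$. Let $\mathcal U$ be the set of densities $\rho_0$ such that

$$\operatorname{dist}_{L^1}\bigl(\beta_y^f,\ \operatorname{span}\{P_t^{f*}\rho_0:t\in\mathcal I\}\bigr)<1/n\qquad\text{for all }f\in\mathcal K_n .$$

This distance is an infimum of continuous functions of $(f,\rho_0)$, so it is upper semicontinuous. Since $\mathcal K_n$ is compact, $\mathcal U$ is open.

To see that $\mathcal U$ is dense, take a bounded compactly supported density $\bar\rho$ and $0<\varepsilon<1$. Set

$$\rho_0=(1-\varepsilon)\bar\rho+\varepsilon\,\pi_{e^{-As}y}.$$

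For every $s$, this density is within $2\varepsilon$ of $\bar\rho$ and satisfies $\rho_0/\pi\in L^2(\pi)$. By (F2), the closed span of its marginals over $\mathcal I$ contains its marginals at all positive times. It therefore contains their limit $\pi^f$, and hence also

$$\frac{P_s^{f*}\rho_0-(1-\varepsilon)\pi^f}{\varepsilon}=P_s^{f*}\pi_{e^{-As}y}+\frac{1-\varepsilon}{\varepsilon}\bigl(P_s^{f*}\bar\rho-\pi^f\bigr).$$

By (8) and (F3), the right side tends to $\beta_y^f$ as $s\to\infty$, uniformly on $\mathcal K_n$. So $\rho_0\in\mathcal U$ for large $s$.

Intersect these open dense sets over all $n$, all rational $y\ne0$ and all intervals with rational endpoints. Let $\rho_0$ lie in the intersection and let $f\in C_c^\infty$. Then $f\in\mathcal K_n$ for all large $n$. The closed span of the marginals over any interval thus contains $\beta_y^f$ for rational $y\neq0$, and by continuity for all $y\ne0$. By Lem. 16 it equals $L^1$. Injectivity follows from Thm. 4. ∎

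**Proof of Cor. 10.** For $n\ge3$ and $1\le j\le m$, consider the densities for which some $r>n$ satisfies

$$p:=\Pr(|Z_0-re_j|<r/n)>n/r,\qquad\Pr(|Z_0|\ge r/n)<(1+1/n)\,p .$$

This set is open. It is also dense: starting from a compactly supported density, move a small fixed fraction of the mass to a unit ball around $re_j$, with $r$ large. Intersect the set of Thm. 9 with all these sets. For $\rho_0$ in the intersection and fixed $j$, choose corresponding numbers $r_n$ and $p_n$. They depend only on $\rho_0$.

Variation of constants gives $Z_T=e^{AT}Z_0+Y$ with $\mathbb E|Y|<\infty$. Let $g$ be bounded, Lipschitz and zero near the origin. Replacing $Z_T$ by $e^{AT}Z_0$ changes $\mathbb E\,g(Z_T/r_n)$ by $O(1/r_n)=O(p_n/n)$. After this replacement, the event $|Z_0|<r_n/n$ contributes nothing for large $n$. Hence

$$p_n^{-1}\,\mathbb E\,g(Z_T/r_n)\longrightarrow g(e^{AT}e_j).$$

The same computation applies to $F'$. Such functions $g$ separate nonzero points, so equal snapshots give $e^{A'T}e_j=e^{AT}e_j$ for every $j$. Under the condition on the eigenvalues, both $AT$ and $A'T$ are the principal logarithm of this matrix. Thus $A'=A$, and Thm. 9 gives $F'=F$. ∎
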